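# A short convergence proof for Newton-Raphson consensus

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give an elementary proof of the theorem of Zanella, Varagnolo, Cenedese, Pillonetto and Schenato that synchronous Newton-Raphson consensus converges to the global minimizer for every sufficiently small step size. The costs are scalar, their second derivatives are continuous and positive, their sum has a minimizer, and the consensus matrix is fixed. We read the algorithm as an inexact Newton iteration for one residual, formed from the average of the local derivatives and the disagreement among the agents. A single induction, using the mean value theorem and geometric series, then bounds the error at step $k$ by a constant times $(1-\varepsilon/2)^k$, where $\varepsilon$ is the step size. The initial estimates are arbitrary, and the admissible step sizes may depend on them.**

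***Index Terms*—distributed optimization, consensus algorithms, Newton-Raphson methods, inexact Newton methods, linear convergence**

## I. Introduction

Many estimation and resource allocation tasks require a network of agents to minimize a sum of costs, each known to one agent only. Newton-Raphson consensus (NRC), introduced in [1], does this with two consensus filters. Their ratio estimates the point selected by a Newton step, and each agent moves a fraction $\varepsilon$ of the way towards that estimate.

The main theorem of [1], its Proposition 2, states that all agents converge to the minimizer when $\varepsilon$ is small. A proof must keep the denominators away from zero, keep the estimates bounded, and show that the lag of the filters leaves no error in the limit. We obtain all three facts from one induction.

### A. Previous work

The relevant analyses fall into three groups: singular perturbation analyses of NRC, general theorems on two time scales, and direct analyses of related algorithms.

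In the first group, [1] regards NRC as the Euler discretization of a differential equation and separates fast and slow dynamics as in [2, Chap. 11]. The details are deferred to the report [3]. The journal version [4], which is the closest later work, treats vector variables through a sequence of Lyapunov estimates. It assumes $\mathcal C^3$ costs and global Lipschitz conditions, and it thresholds the denominators. Local convergence under asynchronous and lossy communication is proved in [5].

In the second group, the recent paper [6] works directly in discrete time. It gives explicit step size bounds for interconnections with suitable Lipschitz and contraction properties.

In the third group, gradient tracking has been analyzed by coupled error inequalities [7] and by a small gain argument in geometrically weighted norms [8]. The first technique is applied in [9] to Network-GIANT, a different Newton-type method, which does not track Hessians.

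We borrow several ideas. The exponential decay of the residual along a Newton flow is classical, see e.g. [10], as is the use of the residual to measure inexact Newton steps [11]. The sum of the local gradients is the central quantity of zero-gradient-sum algorithms [12]. The idealized iteration in which all agents share one target appears in [1], [4], [5]. The filters are instances of dynamic average consensus [13], and our comparison of all errors with one geometric sequence is in the spirit of [8].

### B. Contribution

We observe that NRC with exact averages is precisely a damped Newton method for a map $\mathbf F:\mathbb R^N\to\mathbb R^N$, even when the agents disagree. This identity replaces the stability analysis of the slow dynamics. A telescoping sum replaces that of the fast dynamics.

The resulting proof is self-contained and covers all of [1, Prop. 2], in its setting of scalar $\mathcal C^2$ costs and synchronous communication over a fixed network. It also gives a linear rate, allows unbounded second derivatives, and allows any initial estimates, with a step size threshold depending on them. We do not treat the separate robustness statement [1, Prop. 3], which concerns a continuous-time model with perturbed filter states.

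## II. Problem formulation

Agent $i\in\{1,\dots,N\}$ holds a cost $f_i:\mathbb R\to\mathbb R$, and the network seeks the minimizer of

$$\overline f(x):=\frac1N\sum_{i=1}^N f_i(x).\tag{1}$$

Vectors of $\mathbb R^N$ are in bold, $\mathbf 1$ is the vector of ones, and $\langle\mathbf v\rangle:=\frac1N\sum_i v_i$. The symbol $\|\cdot\|$ denotes the maximum norm and the matrix norm it induces. Vectors are divided entry by entry.

The agents communicate through a *consensus matrix* $P$, that is, a nonnegative doubly stochastic matrix with $P^k\to J:=\frac1N\mathbf 1\mathbf 1^T$. Each iteration uses $M\ge1$ communication rounds, and we put $W:=P^M$. Since $(W-J)^k=W^k-J\to0$, the spectral radius of $W-J$ is below one. Hence there are $c>0$ and $\rho\in(0,1)$ with

$$\|W^k-J\|\le c\rho^k,\qquad k\ge0.\tag{2}$$

As in [1], let

$$h_i(x):=f_i''(x),\qquad g_i(x):=f_i''(x)\,x-f_i'(x),\tag{3}$$

and let $\mathbf h(\mathbf x)$ and $\mathbf g(\mathbf x)$ have entries $h_i(x_i)$ and $g_i(x_i)$.

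**Assumption 1.** Each $f_i$ is of class $\mathcal C^2$ with $f_i''>0$ on $\mathbb R$, and $\overline f$ has a minimizer $x^*\in\mathbb R$.

This is the assumption of [1] without its boundedness requirement on $f_i''$.

## III. Distributed Newton-Raphson consensus

If each $f_i$ is replaced by its second-order Taylor polynomial at $x_i$, the sum is minimized at

$$p(\mathbf x):=\frac{\langle\mathbf g(\mathbf x)\rangle}{\langle\mathbf h(\mathbf x)\rangle}.\tag{4}$$

For quadratic costs this point is $x^*$. For general costs, Algorithm 1 tracks the two averages in (4) while the estimates move.

**Algorithm 1** (NRC [1])

*(initialization)* Fix $\varepsilon\in(0,1)$ and $\mathbf x(0)\in\mathbb R^N$. Set the registers $\mathbf y(-1)$, $\mathbf z(-1)$, $\mathbf g(\mathbf x(-1))$ and $\mathbf h(\mathbf x(-1))$ to zero.

*(main algorithm)* For $k=0,1,\dots$ compute

$$\begin{aligned}
\mathbf y(k)&=W\big[\mathbf y(k-1)+\mathbf g(\mathbf x(k))-\mathbf g(\mathbf x(k-1))\big],\\
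\mathbf z(k)&=W\big[\mathbf z(k-1)+\mathbf h(\mathbf x(k))-\mathbf h(\mathbf x(k-1))\big],\\
\mathbf x(k+1)&=(1-\varepsilon)\,\mathbf x(k)+\varepsilon\,\frac{\mathbf y(k)}{\mathbf z(k)}.
\end{aligned}$$

In [1] the vectors $\mathbf y(k)$ and $\mathbf z(k)$ are called $\mathbf y(k+1,M)$ and $\mathbf z(k+1,M)$, and $\mathbf x(0)=\mathbf 0$.

The mechanism behind convergence is visible in the *residual*

$$\mathbf F(\mathbf x):=\mathbf x-\langle\mathbf x\rangle\mathbf 1+G(\mathbf x)\mathbf 1,
\qquad G(\mathbf x):=\frac1N\sum_i f_i'(x_i),\tag{5}$$

which vanishes only at $x^*\mathbf 1$. Definitions (3) and (4) give

$$\frac1N\sum_i h_i(x_i)\big(x_i-p(\mathbf x)\big)=G(\mathbf x).\tag{6}$$

The Jacobian of $\mathbf F$ acts by $\mathbf F'(\mathbf x)\mathbf d=\mathbf d-\langle\mathbf d\rangle\mathbf 1+\big(\frac1N\sum_i h_i(x_i)d_i\big)\mathbf 1$. Therefore, by (6),

$$\mathbf F'(\mathbf x)\big(p(\mathbf x)\mathbf 1-\mathbf x\big)=-\mathbf F(\mathbf x).\tag{7}$$

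Thus $p(\mathbf x)\mathbf 1-\mathbf x$ is the Newton direction for $\mathbf F$. With exact filters, each iteration would multiply the residual by $1-\varepsilon$, to first order. We will show that the errors cost at most half of this decrease.

**Proposition 2.** Let Assumption 1 hold, and fix a consensus matrix $P$, an integer $M\ge1$ and $\mathbf x(0)\in\mathbb R^N$. There are $\bar\varepsilon\in(0,1)$ and $C>0$ such that, for every $\varepsilon\in(0,\bar\varepsilon)$, all denominators in Algorithm 1 are positive and

$$\|\mathbf x(k)-x^*\mathbf 1\|\le C\,(1-\varepsilon/2)^k,\qquad k\ge0.\tag{8}$$

In particular, $\mathbf x(k)\to x^*\mathbf 1$.

The choice $\mathbf x(0)=\mathbf 0$ gives [1, Prop. 2].

## IV. Proof of convergence

The first lemma shows that the residual controls the estimates.

**Lemma 3.** Given $\mathbf x(0)$, there are $\delta>0$ and a compact interval $I$ with the following property. If $\|\mathbf F(\mathbf x)-t\,\mathbf F(\mathbf x(0))\|\le\delta$ for some $t\in[0,1]$, then $[x_i-1,x_i+1]\subset I$ for all $i$, and

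$$\|\mathbf x-q\mathbf 1\|\le(2+1/m)\,\|\mathbf F(\mathbf x)\|\qquad\text{for } q=x^*\text{ and } q=p(\mathbf x),\tag{9}$$

where $m:=\min_i\min_I h_i>0$.

*Proof.* Note that $\langle\mathbf F(\mathbf x)\rangle=G(\mathbf x)$ and $F_i(\mathbf x)-F_l(\mathbf x)=x_i-x_l$.

Take $b>\max\{|x^*|,\|\mathbf x(0)\|\}$. As each $f_i'$ is strictly increasing, the open interval $U:=\big(\overline f'(-b),\overline f'(b)\big)$ contains $0$ and $G(\mathbf x(0))$. Choose $\delta\in(0,1]$ so that $U$ contains all points within $\delta$ of the segment joining them. The hypothesis then gives $G(\mathbf x)\in U$, so $\min_i x_i<b$ and $\max_i x_i>-b$. It also gives $|x_i-x_l|\le2b+2$. Hence $\|\mathbf x\|\le3b+2$, and we take $I:=[-3b-3,\,3b+3]$.

For either value of $q$ there are weights $w_i\ge m$ with $\frac1N\sum_i w_i(x_i-q)=G(\mathbf x)$. For $q=p(\mathbf x)$ this is (6). For $q=x^*$ it follows from the mean value theorem and $\sum_i f_i'(x^*)=0$. So $q$ lies within $|G(\mathbf x)|/m\le\|\mathbf F(\mathbf x)\|/m$ of a weighted mean of the $x_i$. Since the $x_i$ differ by at most $2\|\mathbf F(\mathbf x)\|$, (9) follows. ∎

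The second lemma compares a filter with ordinary consensus applied to its latest input.

**Lemma 4.** Let $\mathbf s(0)=W\mathbf r(0)$ and $\mathbf s(j)=W[\mathbf s(j-1)+\mathbf r(j)-\mathbf r(j-1)]$ for $1\le j\le k$. Suppose that $\|\mathbf r(j)-\mathbf r(j-1)\|\le\gamma\theta^j$ for these $j$, where $\sqrt\rho\le\theta\le1$. Then

$$\|\mathbf s(k)-W^{k+1}\mathbf r(k)\|\le\frac{2c}{1-\sqrt\rho}\,\gamma\theta^k .$$

*Proof.* Unrolling the recursion and telescoping $\mathbf r(k)$ gives

$$\mathbf s(k)-W^{k+1}\mathbf r(k)=\sum_{j=1}^k\big(W^{k+1-j}-W^{k+1}\big)\big(\mathbf r(j)-\mathbf r(j-1)\big).$$

By (2), the $j$-th term has norm at most $2c\rho^{k-j}\gamma\theta^j\le2c\gamma\theta^k(\sqrt\rho)^{k-j}$. ∎

*Proof of Proposition 2.* Take $\delta$, $I$ and $m$ from Lemma 3, and set

$$\lambda:=1-\frac\varepsilon2,\qquad
\eta:=\sqrt\varepsilon+\max\big\{|h_i(u)-h_i(v)|:\ 1\le i\le N,\ u,v\in I,\ |u-v|\le\sqrt\varepsilon\big\}.$$

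By uniform continuity, $\eta\to0$ as $\varepsilon\to0$. We may thus assume $\eta\le1$ and $\lambda\ge\sqrt\rho$. Below, $O(a)$ denotes a quantity whose norm is at most $a$ times a constant depending only on the costs, $W$ and $\mathbf x(0)$. These constants never depend on $\varepsilon$ or on a time index.

We prove by induction that $\mathbf x(k)$ is defined and satisfies

$$\|\mathbf F(\mathbf x(k))-(1-\varepsilon)^k\mathbf F(\mathbf x(0))\|\le\delta\lambda^k,\tag{10}$$

$$\|\mathbf x(k)-\mathbf x(k-1)\|\le\sqrt\varepsilon\,\lambda^k\qquad\text{if }k\ge1.\tag{11}$$

The case $k=0$ is trivial. Assume both bounds at all indices $j\le k$, and write $p:=p(\mathbf x(k))$. By (10), $\mathbf F(\mathbf x(j))=O(\lambda^j)$ and Lemma 3 applies to $\mathbf x(j)$. Its two bounds at $j=k$ give $p-x^*=O(\lambda^k)$. Hence, for all $j\le k$,

$$\mathbf x(j)\in I^N,\qquad \mathbf x(j)-x^*\mathbf 1=O(\lambda^j),\qquad \mathbf x(j)-p\mathbf 1=O(\lambda^j).\tag{12}$$

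*Step 1: the denominators.* By (11), the increments of $\mathbf h(\mathbf x(j))$ have norm at most $\eta$. Lemma 4 with $\theta=1$ gives

$$\mathbf z(k)=W^{k+1}\mathbf h(\mathbf x(k))+O(\eta).$$

Since $W$ is stochastic, every entry of the first term is at least $m$. So for small $\varepsilon$ all $z_i(k)\ge m/2$, and $\mathbf x(k+1)$ is defined.

*Step 2: the direction.* Keep $p$ fixed. By linearity, $\mathbf y(j)-p\,\mathbf z(j)$ is the filter output for the input $\mathbf r(j):=\mathbf g(\mathbf x(j))-p\,\mathbf h(\mathbf x(j))$. For $1\le j\le k$, writing $u=x_i(j)$ and $v=x_i(j-1)$, we have

$$r_i(j)-r_i(j-1)=\big(h_i(u)-h_i(v)\big)(u-p)+h_i(v)(u-v)-\big(f_i'(u)-f_i'(v)\big).$$

The first term is $O(\eta\lambda^j)$ by (11) and (12). The other two are $O(\sqrt\varepsilon\,\lambda^j)$ by (11), because $h_i=f_i''$ is bounded on $I$. Lemma 4 with $\theta=\lambda$ now gives

$$\mathbf y(k)-p\,\mathbf z(k)=W^{k+1}\mathbf r(k)+O(\eta\lambda^k).$$

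We have $\mathbf r(k)=O(1)$ by (12) and $J\mathbf r(k)=\mathbf 0$ by (4), so $W^{k+1}\mathbf r(k)=O(\rho^k)$ by (2). Dividing by $\mathbf z(k)$, we obtain

$$\mathbf d:=\frac{\mathbf y(k)}{\mathbf z(k)}-\mathbf x(k)=p\mathbf 1-\mathbf x(k)+O(\rho^k+\eta\lambda^k).\tag{13}$$

In particular $\mathbf d=O(\lambda^k)$. Since $\lambda\ge1/2$, the step $\mathbf x(k+1)-\mathbf x(k)=\varepsilon\mathbf d$ is $O(\varepsilon\lambda^{k+1})$. For small $\varepsilon$ this proves (11) at index $k+1$.

*Step 3: the residual.* The step has norm at most $\sqrt\varepsilon<1$, so it stays in $I^N$ by Lemma 3. The mean value theorem, applied to each $f_i'$ in (5), gives

$$\mathbf F(\mathbf x(k+1))=\mathbf F(\mathbf x(k))+\varepsilon\mathbf F'(\mathbf x(k))\mathbf d+O(\varepsilon\eta\lambda^k).$$

As $\mathbf F'$ is bounded on $I^N$, inserting (13) and using (7) yields

$$\mathbf F(\mathbf x(k+1))=(1-\varepsilon)\mathbf F(\mathbf x(k))+\varepsilon\,O(\rho^k+\eta\lambda^k).\tag{14}$$

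The same derivation gives (14), with the same constant, at every earlier index. Iterating, the norm of $\mathbf F(\mathbf x(k+1))-(1-\varepsilon)^{k+1}\mathbf F(\mathbf x(0))$ is at most a constant times

$$\varepsilon\sum_{j=0}^k(1-\varepsilon)^{k-j}\big(\rho^j+\eta\lambda^j\big)
\le\frac{\varepsilon\lambda^k}{1-\sqrt\rho}+2\eta\lambda^{k+1}=O(\eta\lambda^{k+1}).$$

Here the first geometric sum uses $1-\varepsilon\le\lambda$ and $\rho/\lambda\le\sqrt\rho$, and the second uses $\lambda-(1-\varepsilon)=\varepsilon/2$. For small $\varepsilon$ this proves (10) at index $k+1$.

Each step imposed one smallness condition on $\varepsilon$, independent of $k$. The induction therefore holds for all $\varepsilon$ below a single $\bar\varepsilon>0$, and (12) gives (8). ∎

**Remark 5.** The state-space form printed as [1, Eq. (9)] differs from Algorithm 1 by one delay. In our indexing it computes $\mathbf x(k+1)$ from $\mathbf y(k-1)/\mathbf z(k-1)$, which is $0/0$ at $k=0$. If this first ratio is assigned any fixed value, Proposition 2 holds for that form too. Indeed, (13) for the delayed ratio is trivial at $k=0$. For $k\ge1$, apply Lemma 4 at index $k-1$ in Steps 1 and 2, still with $p=p(\mathbf x(k))$. This gives $z_i(k-1)\ge m/2$ and

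$$\mathbf y(k-1)-p\,\mathbf z(k-1)=W^k\mathbf r(k-1)+O(\eta\lambda^k)=W^k\mathbf r(k)+O(\eta\lambda^k).$$

So (13) holds again, and the rest of the proof is unchanged.

## V. Examples

The simulations in [1] use the costs $c_ie^{a_ix}+d_ie^{-b_ix}$ with positive parameters. Their second derivatives are unbounded on $\mathbb R$, but they satisfy our Assumption 1. Proposition 2 thus applies to them for small $\varepsilon$.

Next let $f_i''(x)=1+\min\{1,\sqrt{|x-1|}\}$ and $f_i'(1)=0$. These costs meet every hypothesis of [1], yet $h_i$ is not Lipschitz near $x^*=1$. Step 2 handles them because the increment of $h_i$ is multiplied by $u-p$, which already decays geometrically.

Finally, if all $f_i(x)=\frac12(x-1)^2$, then $\mathbf y(k)=\mathbf z(k)=\mathbf 1$ and $\mathbf x(k)-\mathbf 1=(1-\varepsilon)^k(\mathbf x(0)-\mathbf 1)$. The factor in (8) therefore cannot be lowered below $1-\varepsilon$.

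## VI. Comparison with alternative proofs

The argument outlined in [1] needs a continuous-time model, stability of its fast and slow parts, a singular perturbation theorem, and a return to discrete time. Our comparison rests on that outline, as we have not consulted [3]. Section IV uses none of these ingredients.

The proof in [4] first establishes a discretization theorem. It then gives Lyapunov estimates for the single-agent flow, the multi-agent flow and perturbed versions of the latter, before coupling the slow dynamics to the filters. For the theorem considered here, identity (7) and Lemma 3 do the work of the slow analysis, and Step 1 makes thresholding unnecessary. On the other hand, [4] covers vector variables and perturbed filter states, and [5] covers lossy networks, all of which lie outside our result.

To apply the general theorems of [6], one would have to construct an invariant set that avoids zero denominators and prove a contraction or averagedness property of the reduced map. Those theorems also require the equilibrium of the filters to be Lipschitz in $\mathbf x$, which fails in the second example of Section V. The direct proofs in [7]–[9] concern algorithms with no tracked denominator, so they do not have to control one.

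## VII. Conclusions and future works

For scalar costs satisfying Assumption 1 and a fixed consensus matrix, the convergence of NRC at small step sizes follows from one Newton identity, two short lemmas and an induction.

Identity (7) does not involve the communication protocol, which enters only through Steps 1 and 2. It would be useful to know whether analogous filter estimates shorten the analysis of the asynchronous and lossy variants.

## References

[1] F. Zanella, D. Varagnolo, A. Cenedese, G. Pillonetto, and L. Schenato, "Newton-Raphson consensus for distributed convex optimization," in *CDC-ECC*, 2011.

[2] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2001.

[3] F. Zanella, D. Varagnolo, A. Cenedese, G. Pillonetto, and L. Schenato, "Newton-Raphson consensus for distributed convex optimization," University of Padova, Tech. Rep., 2011.

[4] D. Varagnolo, F. Zanella, A. Cenedese, G. Pillonetto, and L. Schenato, "Newton-Raphson consensus for distributed convex optimization," *IEEE TAC*, vol. 61, no. 4, 2016. arXiv:1511.01509.

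[5] N. Bof, R. Carli, G. Notarstefano, L. Schenato, and D. Varagnolo, "Newton-Raphson consensus under asynchronous and lossy communications for peer-to-peer networks," arXiv:1707.09178, 2017.

[6] G. Carnevale, N. Bastianello, L. Schenato, G. Notarstefano, and R. Carli, "Timescale separation through the lens of operator theory," arXiv:2608.02443, 2026.

[7] G. Qu and N. Li, "Harnessing smoothness to accelerate distributed optimization," *IEEE Trans. on Control of Network Systems*, vol. 5, no. 3, 2018.

[8] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. on Optim.*, vol. 27, no. 4, 2017.

[9] S. Das, L. Schenato, and S. Dey, "On convergence analysis of Network-GIANT: An approximate Hessian-based fully distributed optimization algorithm," arXiv:2602.14830, 2026.

[10] S. Smale, "A convergent process of price adjustment and global Newton methods," *J. of Mathematical Economics*, vol. 3, no. 2, 1976.

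[11] R. S. Dembo, S. C. Eisenstat, and T. Steihaug, "Inexact Newton methods," *SIAM J. on Numer. Anal.*, vol. 19, no. 2, 1982.

[12] J. Lu and C. Y. Tang, "Zero-gradient-sum algorithms for distributed convex optimization: The continuous-time case," *IEEE TAC*, vol. 57, no. 9, 2012. arXiv:1104.5422.

[13] M. Zhu and S. Martínez, "Discrete-time dynamic average consensus," *Automatica*, vol. 46, no. 2, 2010.
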